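# Restricted-dimension subgradient descent: the leading constant and the second-order term of the error

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgradient descent is the basic method for minimizing a convex function that need not be smooth. Its final iterate can be much worse than its best iterate, by an amount that depends on both the number of steps $T$ and the dimension $d$.

Write the worst-case final iterate error as $E(d,T)/\sqrt T$. Sales proved that $E(1,T)=O(1)$ for the step size $1/\sqrt t$. For the constant step size $1/\sqrt T$, later work shows that $E$ has order $\min\{d,\log T\}$, and that $E\le\frac14\ln T+O(1)$, which is tight in dimension $T$.

This text goes beyond the order of magnitude, for both step sizes. We prove that $E\sim\frac14\ln T$ if and only if $d/\ln T\to\infty$. The dimension still matters past that point: for $\ln T\ll d\ll\ln^2T$,
$$\frac{3}{128}-o(1)\;\le\;\frac{d}{\ln^2T}\Big(\frac{\ln T}{4}-E(d,T)\Big)\;\le\;\frac1{24}+o(1).$$
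The dimension-free bound is attained up to an additive constant exactly when $d=\Omega(\ln^2T)$. For $d\ll\ln T$ we raise the coefficient of $d$ in the lower bound from $1/8$ to $1/2$.

## 1 Introduction: Nonsmooth convex optimization

### 1.1 Convex functions and subgradients

We consider the minimization of a convex function by a method that sees only its subgradients. All norms are Euclidean.

**Definition 1.1 (Instance).** An **instance** in dimension $d$ is a nonempty compact convex set $\mathcal S\subset\mathbb R^d$ of diameter at most 1, together with a convex 1-Lipschitz function $f:\mathcal S\to\mathbb R$. We write $x^*$ for a minimizer.

**Definition 1.2 (Subgradient).** A vector $g$ is a **subgradient** of $f$ at $x$, written $g\in\partial f(x)$, if $f(y)\ge f(x)+\langle g,y-x\rangle$ for all $y\in\mathcal S$.

Every point of $\mathcal S$ has a subgradient of norm at most 1, because $f$ extends to a convex 1-Lipschitz function on $\mathbb R^d$.

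### 1.2 Worst-case bounds and dimension

Upper bounds for first-order methods are usually obtained by adding subgradient inequalities with nonnegative weights. Such proofs do not see the dimension, which enters the worst-case problem only as a rank constraint on a Gram matrix [9]. Matching examples usually spend a new coordinate on every step. To find the worst case in a given dimension, we need weights that exploit the rank constraint and examples that use coordinates sparingly.

## 2 Subgradient descent

### 2.1 Definition of subgradient descent

A **run** starts at any $x_1\in\mathcal S$ and iterates
$$x_{t+1}=\Pi_{\mathcal S}(x_t-\eta_tg_t),\qquad g_t\in\partial f(x_t),\quad\|g_t\|\le1,$$
where $\Pi_{\mathcal S}$ is the Euclidean projection.

#### 2.1.1 Choices of step size

Fix $T\ge8$ and any nonincreasing step sizes with
$$1/\sqrt T\le\eta_t\le1/\sqrt t\qquad(1\le t\le T).$$
This includes the rule $\eta_t=1/\sqrt t$ of [1] and the constant rule $\eta_t=1/\sqrt T$. All our results hold for every such choice.

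**Definition 2.1.** The **normalized final iterate error** $E(d,T)$ is the supremum of $\sqrt T\,(f(x_T)-f(x^*))$ over all instances in dimension $d$ and all runs.

It is nonnegative and nondecreasing in $d$. Throughout, $L=\ln T$. The constants $C$ and those implicit in $O(\cdot)$ are absolute.

#### 2.1.2 Rescaling

In the proofs we replace $\mathcal S$ by $\sqrt T\mathcal S$ and $f$ by $\sqrt Tf(\cdot/\sqrt T)$. The function is still 1-Lipschitz, the diameter is at most $\sqrt T$, the step sizes are $h_t=\sqrt T\eta_t$, and $E$ is the supremum of $f(x_T)-f(x^*)$. Put $m=\lceil T/2\rceil$. By Claim A.1,
$$1\le h_t\le1+\frac{T-t}{T}\le\frac32\qquad(m\le t\le T).\tag{1}$$
The subgradient inequality and nonexpansiveness of the projection give, for all $y\in\mathcal S$,
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2h_t\big(f(x_t)-f(y)\big)+h_t^2.\tag{2}$$

### 2.2 Convergence results

For $\eta_t=1/\sqrt t$, Shamir and Zhang [2] proved $E=O(L)$, and Harvey, Liaw, Plan and Randhawa [3] proved $E(T,T)=\Omega(L)$. Sales [1] proved $E(1,T)=O(1)$ and suggested a logarithmic dependence on $d$. Koren and Segal [5] also posed the fixed-dimension problem, and Liu and Lu [6] proved a lower bound of order $\log d$ for $d\le T$.

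The closest results concern constant step sizes, and assume only a bound on $\|x_1-x^*\|$. In our normalization they are as follows.

- Zamani and Glineur [4] found the exact dimension-free worst case, which is $L/4+O(1)$. Their example has dimension $T$.
- Beretta, Cesari, Colomboni and Paudice [7] proved the upper bound $d+1$, and the lower bound $(d-2)/8$ when $T$ is exponentially large in $d$. Together with [4], this gives the order $\min\{d,L\}$.

Section 2 of [7] also reports follow-up work that extends the upper-bound argument to decreasing step sizes. The stochastic problem with constant steps is settled up to constant factors in [8].

### 2.3 Goals of this work

The bounds above do not distinguish dimension $10\ln T$ from dimension $T$. In particular, they leave open whether a restriction to $d\ge L$ helps at all, and how many dimensions the constant $1/4$ requires. We answer both questions.

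| Range | Lower bound on $E$ | Upper bound on $E$ |
|---|---|---|
| $1\ll d\ll L$ | $(\frac12-o(1))\,d$ | $d+11$ |
| $L\ll d\ll L^2$ | $\frac L4-(\frac1{24}+o(1))\frac{L^2}d$ | $\frac L4-(\frac3{128}-o(1))\frac{L^2}d$ |
| $d=\Omega(L^2)$ | $\frac L4-O(1)$ | $\frac L4+O(1)$ |

The three lower bounds and the middle upper bound are the contributions of this work. The other two upper bounds adapt [7] and [4] to our step sizes. Section 3 proves the upper bounds and Section 4 the lower bounds. Corollary 4.2 combines them into a single formula for all $d$ and $T$.

## 3 Upper bounds for final iterate error

### 3.1 The case $d\ge\ln T$

The main upper bound subtracts a dimension-dependent term from the dimension-free rate.

**Theorem 3.1.** *There is an absolute constant $C$ such that:*

*(a) for all $d$, $E(d,T)\le L/4+C$;*

*(b) for all $d\ge L$,*
$$E(d,T)\le\frac L4-\frac3{128}\Big(1-C\sqrt{L/d}\Big)\frac{L^2}{d}+C.$$

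The proof starts from the weighted inequality of [4, Lemma 2.1], which we keep as an identity. From it we subtract a second copy with oscillating weights. These weights depend on the run, and are chosen so that the weighted sum of the steps is zero. In $\mathbb R^d$ this imposes only $d$ linear conditions, so the oscillation can be slow.

*Proof.* Fix a run and take one more step, to $x_{T+1}$. Set $z_{m-1}=x^*$ and $z_t=x_t$ for $m\le t\le T+1$. Define
$$v_t=z_t-z_{t+1},\qquad F_t=f(z_t)-f(x^*),\qquad\tau_t=\sum_{i=t}^Th_i.$$
Then $\tau_T=1$, $\tau_{t+1}\ge T-t$, and $T/2\le\tau_m\le T$.

For a real sequence $a=(a_{m-1},\dots,a_T)$, write
$$a'_t=a_t-a_{t-1},\qquad A_t=\sum_{i=t}^Th_ia_i,$$
with $a_{m-2}=0$ and $A_{T+1}=0$. For a sequence $b$, define $b'_t$ and $B_t$ in the same way.

**Claim 3.1.1 (Two weight sequences).** Suppose that

1. $b_{m-1}=0$ and $\sum_tb_tv_t=0$;
2. $a_tA_{t+1}-b_tB_{t+1}=1$ for $m-1\le t<T$;
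3. $a'_sa_t\ge b'_sb_t$ for $m-1\le s\le t\le T$.

Then
$$F_T\le\frac T2a_{m-1}^2+\frac12\sum_{t=m}^Th_t^2(a_t^2-b_t^2).\tag{3}$$

*Proof.* For $m\le t\le T$ and $m-1\le s\le t$, inequality (2) with $y=z_s$ says that
$$e(s,t):=\langle v_t,z_t-z_s\rangle-\tfrac12\|v_t\|^2+\tfrac12h_t^2-h_t(F_t-F_s)\ge0.$$
Let $W_t=\sum_{i=m-1}^{t-1}a_iv_i$. We have $\sum_{s\le t}a'_s=a_t$ and $\sum_{s\le t}a'_s(z_s-z_t)=W_t$. Therefore
$$\sum_{s\le t}a'_sa_t\,e(s,t)=\tfrac12\|W_t\|^2-\tfrac12\|W_{t+1}\|^2+\tfrac12h_t^2a_t^2-h_ta_t^2F_t+h_ta_t\sum_{s\le t}a'_sF_s.$$
Sum over $t$, using $F_{m-1}=0$ and $h_ta_t^2-a'_tA_t=a_{t-1}A_t-a_tA_{t+1}$. The result is
$$\begin{aligned}&\sum_{t=m}^T\sum_{s\le t}a'_sa_t\,e(s,t)+\tfrac12\|W_{T+1}\|^2+\sum_{t=m}^T(a_{t-1}A_t-a_tA_{t+1})F_t\\&\qquad=\tfrac12a_{m-1}^2\|v_{m-1}\|^2+\tfrac12\sum_{t=m}^Th_t^2a_t^2.\end{aligned}$$
This identity holds for every real sequence. Subtract the identity for $b$ from the one for $a$. By condition 1, both squared-norm terms for $b$ vanish. By condition 2, the function values combine to $F_T$. By condition 3, the remaining double sum is nonnegative. Finally, $\|v_{m-1}\|^2\le T$. $\square$

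Once $b$ and $a_T$ are given, condition 2 determines $a$.

**Claim 3.1.2.** Let $0\le\kappa\le1/8$, and suppose $|b_tB_{t+1}|\le\kappa$ for all $t$. Define $a_T=\sqrt2$ and, going backwards, $a_t=(1+b_tB_{t+1})/A_{t+1}$. Then $a$ is positive, condition 2 holds, $a'_T>0$, and
$$2(1-\kappa)\tau_t\le A_t^2\le2(1+\kappa)\tau_t+O(1+\ln\tau_t)\qquad(m\le t\le T),\tag{4}$$
$$a'_tA_t=h_t(a_t^2-b_t^2)+b'_tB_t\qquad(m\le t<T),\tag{5}$$
$$\frac T2a_{m-1}^2+\frac12\sum_{t=m}^Th_t^2a_t^2\le\Big(\frac14+\kappa\Big)L+O(1).\tag{6}$$

*Proof.* Positivity follows by backward induction, and $a_{T-1}\le(1+\kappa)/\sqrt2<a_T$. We have $A_T^2=2\tau_T$ and
$$A_t^2=A_{t+1}^2+2h_t(1+b_tB_{t+1})+h_t^2a_t^2.$$
This gives the lower bound in (4). Hence, for $m-1\le t<T$,
$$a_t^2\le\frac{(1+\kappa)^2}{2(1-\kappa)\tau_{t+1}}\le\frac{1+4\kappa}{2\tau_{t+1}}.$$
In particular $Ta_{m-1}^2=O(1)$. By (1),
$$\sum_{i=t}^{T-1}h_i^2a_i^2\le\frac{1+4\kappa}2\sum_{n=1}^{T-t}\frac{(1+n/T)^2}{n}\le\frac{1+4\kappa}2\ln\tau_t+O(1).$$
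This gives (6) and the upper bound in (4). For (5), subtract condition 2 at $t-1$ from condition 2 at $t$. $\square$

Take $b=0$ and $\kappa=0$. By (5), all $a'_t$ are positive, so (3) and (6) prove part (a). These are essentially the weights of [4].

For part (b) we need a nonzero $b$. The next claim is a Lipschitz variant of the Hobby–Rice theorem [10], and its proof follows Pinkus [11]. It uses the Borsuk–Ulam theorem: *every continuous odd map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero.*

**Claim 3.1.3.** Let $I$ be a compact interval and $w>0$. Consider $n$ homogeneous linear equations in finitely many values of a function $\chi:\mathbb R\to[-1,1]$. They have a solution that is $(1/w)$-Lipschitz, vanishes outside the interior of $I$, and satisfies
$$\int\chi^2\ge|I|-\tfrac43(n+1)w.$$

*Proof.* For a unit vector $\zeta\in\mathbb R^{n+1}$, cut $I$ into consecutive intervals $I_i$ of lengths $\zeta_i^2|I|$. Put
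$$\chi_\zeta(\sigma)=\sum_{i=1}^{n+1}\operatorname{sign}(\zeta_i)\min\{1,\operatorname{dist}(\sigma,\mathbb R\setminus I_i)/w\}.$$
This function has the required range, support and Lipschitz constant. For fixed $\sigma$ it is odd in $\zeta$. It is also continuous in $\zeta$, because the $i$th term tends to zero as $\zeta_i\to0$. By the Borsuk–Ulam theorem, some $\chi_\zeta$ solves the equations. On each $I_i$, the integral of $1-\chi_\zeta^2$ is at most $2\int_0^w(1-\sigma^2/w^2)\,d\sigma=4w/3$. $\square$

**Choice of $b$.** Put $\theta=\sqrt{L/d}$. Part (b) follows from part (a) if $d>L^2$, or if $\theta$ exceeds a given absolute constant $\theta_0>0$. So assume $L^{-1/2}\le\theta\le\theta_0$. Then $L$ is large and $(\ln L)/L\le\theta$. Set
$$w=\tfrac38\theta^2,\qquad\beta=\sqrt{(1-C_1\theta)\,w/2},\qquad I=[\ln L,\ \ln\tau_m].$$
The absolute constant $C_1$ is chosen in Claim 3.1.4, and $\theta_0<1/C_1$ is then taken small enough. Define $b_T=0$ and
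$$b_t=\frac{\beta\,\chi(\ln\tau_{t+1})}{\sqrt{2\tau_{t+1}}}\qquad(m-1\le t<T).$$

For each integer $0\le j\le(\ln\tau_m)/\theta$, let $t_j$ be the largest $t$ with $\tau_t\ge e^{j\theta}$. We obtain $\chi$ from Claim 3.1.3, applied to the equations
$$\sum_tb_tv_t=0,\qquad B_{t_j}=0\ \text{ for all }j.$$
Since $\chi(\ln\tau_m)=0$, condition 1 holds. The number $n$ of scalar equations satisfies $n+1\le d+L/\theta+2\le(1+3\theta)d$. Also $|I|\ge L-\ln(2L)$ and $\frac43dw=L/2$. Hence
$$\int\chi^2\ge(1-O(\theta))\,L/2.\tag{7}$$

The equations $B_{t_j}=0$ keep all the $B_t$ small. Given $m\le t\le T$, take $j=\lfloor(\ln\tau_t)/\theta\rfloor$. Then $t\le t_j$ and $\tau_{t_j}\ge e^{-\theta}\tau_t\ge\tau_t/2$, so
$$|B_t|=\Big|\sum_{t\le i<t_j}h_ib_i\Big|\le(\tau_t-\tau_{t_j})\frac{\beta}{\sqrt{2\tau_{t_j}}}\le\beta\theta\sqrt{\tau_t}.\tag{8}$$
Thus $|b_tB_{t+1}|\le\beta^2\theta\le\theta^3$. Define $a$ by Claim 3.1.2 with $\kappa=\theta^3$.

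**Claim 3.1.4.** If $C_1$ is large enough, condition 3 holds.

*Proof.* The estimates below use only $\beta^2\le w/2$, so their implicit constants do not depend on $C_1$.

Consider $t\ge m$ with $\tau_t>L$. Then $t<T$, $\tau_{t+1}=(1+O(\theta))\tau_t$, and $(1+\ln\tau_t)/\tau_t=O(\theta)$. By (4) and the definition of $a_t$,
$$A_t=(1+O(\theta))\sqrt{2\tau_t},\qquad a_t=\frac{1+O(\theta)}{\sqrt{2\tau_t}},\qquad|b_t|\le(1+O(\theta))\,\beta a_t.\tag{9}$$
The function $\tau\mapsto\beta\chi(\ln\tau)/\sqrt{2\tau}$ has derivative at most $\beta(2/w+1)(2\tau)^{-3/2}$ in absolute value. Since $\tau_t-\tau_{t+1}=h_t$,
$$|b'_t|\le(1+O(\theta))\,\frac{2\beta}{w}\,\frac{h_t}{(2\tau_t)^{3/2}}.$$
With (8), this gives $|b'_tB_t|=O(\theta h_t/\tau_t)$. Also $b_t^2=O(\theta^2/\tau_t)$. Substituting in (5), we obtain
$$a'_t=(1+O(\theta))\frac{h_t}{(2\tau_t)^{3/2}}>0,\qquad|b'_t|\le(1+O(\theta))\frac{2\beta}w\,a'_t.\tag{10}$$

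Now let $s\le t$.

**Case 1:** $s=m-1$ or $\tau_s\le L$. Then $b_{s-1}=b_s=0$, so $b'_s=0$, while $a'_s>0$ by Claim 3.1.2. Condition 3 follows.

**Case 2:** $s\ge m$ and $\tau_s>L$. If $b_t=0$, condition 3 follows from $a'_s>0$. Otherwise $\tau_t>L$, and (9) and (10) give
$$|b'_sb_t|\le(1+O(\theta))\frac{2\beta^2}{w}\,a'_sa_t=(1+O(\theta))(1-C_1\theta)\,a'_sa_t.$$
This is at most $a'_sa_t$ once $C_1$ exceeds the implicit constant. $\square$

**The gain from $b$.** For $m\le t<T$, let $\lambda_t=\ln(\tau_t/\tau_{t+1})$. Then $\lambda_t\le h_t^2/\tau_{t+1}$ and $\sum_t\lambda_t^2=O(1)$. The function $\chi^2$ is $(2/w)$-Lipschitz, so
$$\frac12\sum_{t=m}^Th_t^2b_t^2\ge\frac{\beta^2}4\sum_{t=m}^{T-1}\lambda_t\,\chi^2(\ln\tau_{t+1})\ge\frac{\beta^2}4\int\chi^2-\frac{\beta^2}{4w}\sum_t\lambda_t^2.$$
By (7), the right side is at least $(1-O(\theta))\frac3{128}\theta^2L-O(1)$. Inserting this and (6) in (3) gives
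$$F_T\le\frac L4+\theta^3L-(1-O(\theta))\frac3{128}\theta^2L+O(1).$$
Since $\theta^2L=L^2/d$, this proves part (b). $\square$

### 3.2 Small dimension

The next bound uses the obtuse-angle argument of [7, Theorem 3]. We include it to cover varying step sizes.

**Theorem 3.2.** *For all $d$, $E(d,T)\le d+11$.*

*Proof.* Let $\ell_0=\min_{m\le t\le T}F_t$. Summing (2) over $m\le t\le T$ with $y=x^*$ gives $2\tau_m\ell_0\le T+\frac32\tau_m$, so $\ell_0\le2$.

Recursively, let $t_k$ be the last $t\in[m,T]$ with $F_t\le\ell_k$, and put $\ell_{k+1}=\ell_k+h_{t_k}$. Let $n$ be the first $k$ with $t_k\ge T-2$. For $k<n$ put
$$y_k=x_{t_k}-x_T,\qquad\rho_k=\sum_{t_k\le i<T}h_i,\qquad Q_k=h_{t_k}\rho_k.$$

Write $t=t_k$, and recall that $F_i>\ell_k$ for $t<i\le T$. Sum (2) over $t\le i<T$, first with $y=x_t$ and then with $y=x_{t_j}$ for $j<k$:
$$\|y_k\|^2\le Q_k-2(\rho_k-h_t)(\ell_k-F_t),$$
$$\|y_j\|^2-\|y_k-y_j\|^2<Q_k-2\rho_k(\ell_k-\ell_j)+2h_t(\ell_k-F_t).$$
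We have $\rho_k-h_t\ge2\ge h_t$ and $\ell_k-\ell_j\ge(k-j)h_t$. Adding the two inequalities therefore gives
$$\langle y_j,y_k\rangle<-(k-j-1)Q_k\le0.$$
At most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products, so $n\le d+1$.

For $k=j+3$, Cauchy–Schwarz and $\|y_i\|^2\le Q_i$ give $Q_{j+3}\le Q_j/4$. Every $Q_k$ is at most $9T/8$, so $T-t_k\le Q_k\le\frac98\,4^{-\lfloor k/3\rfloor}T$. By (1), $\sum_{k<n}h_{t_k}\le n+9/2$. At most two steps follow $t_n$, and together they raise $f$ by at most 3. Thus $F_T\le2+(d+1)+9/2+3\le d+11$. $\square$

## 4 Lower bound for final iterate error

For $z>0$ let
$$G(z)=1-\frac z{e^z-1}.$$
This function increases from 0 to 1, and $z/2-z^2/12\le G(z)\le z/2$ by Claim A.3.

**Theorem 4.1.** *There is an absolute constant $C$ such that:*

*(a) for all $d$, $E(d,T)\ge\frac d2\,G(L/d)-Cd^{2/3}$;*

*(b) for all $d\ge L$,*
$$E(d,T)\ge\frac L4-\frac{L^2}{24d}-C\Big(1+(L^2/d)^{2/3}\Big).$$

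The construction proceeds in stages. Each stage pushes the iterate out along one new coordinate, and all later steps pull it slowly back. The examples of [3, 4] do this with one step per coordinate. The example of [7] has long oscillating stages, with two new dimensions for each. Here all stages oscillate in one small shared space, among nearly orthogonal vectors. This leaves almost every dimension available for a stage of its own, and it lets the speed vary within a stage.

*Proof.* We first show that, for every prime $q\ge97$ and every integer $1\le K\le q^3$,
$$E(K+q^2,T)\ge\Big(1-\frac{27}q\Big)\frac K2\,G(L/K)-O(1).\tag{11}$$

**Stages.** Put $\Delta=L/K$ and $n_0=2^{30}$. For $j\ge0$ define
$$n_{j+1}=\lceil e^\Delta n_j+\sqrt{n_j}\rceil,\qquad H_j=n_{j+1}-n_j,$$
$$\Delta_j=\ln(n_{j+1}/n_j),\qquad y_j=H_j/n_{j+1}=1-e^{-\Delta_j}.$$
Inequality (11) is trivial for bounded $T$, so assume $T\ge32n_0$. Let $J$ be the largest index with $n_J\le T/32$. Since $n_J\ge e^{J\Delta}$, we have $J\le K$.

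For $0\le j<J$, stage $j$ consists of the $H_j$ steps with $T-n_{j+1}\le t<T-n_j$. The stages thus occur in decreasing order of $j$. With $U(y)=-y-\ln(1-y)$, set
$$\delta_j=\frac3q+n_j^{-1/6}+\frac{n_{j+1}}T,\qquad\varepsilon_j=\frac12-3\delta_j,$$
$$c_j=\sqrt{\varepsilon_jU(y_j)/H_j},\qquad R_j=\varepsilon_jy_j/c_j,\qquad w_j=\delta_jR_j.$$
Then $\delta_j\le3/32$. By (1), $h_t\le1+\delta_j$ from the start of stage $j$ onward.

Claim A.2 gives
$$c_j^2\le\frac{\varepsilon_jy_j}{2n_j}\le\frac14\Big(\frac1{n_j}-\frac1{n_{j+1}}\Big),\qquad c_jn_j\le\frac{R_j}2,\qquad c_j(R_j-c_jn_j)=\varepsilon_jG(\Delta_j).\tag{12}$$
It also gives $2\varepsilon_jH_jn_j/(H_j+n_j)\le R_j^2\le H_j$. Both $H_j$ and $n_j$ are at least $\sqrt{n_j}\ge\delta_j^{-3}$, so $R_j^2\ge\varepsilon_j\delta_j^{-3}$. Hence
$$w_j^2\ge\varepsilon_j/\delta_j.\tag{13}$$

**The coordinate of a stage.** Fix $j<J$, and drop it from $\delta,\varepsilon,c,R,w,y,H$. Define $r_t=0$ up to the start of stage $j$. During the stage, let
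$$r_{t+1}=r_t+h_t(\nu_t-c),\qquad\nu_t=\begin{cases}\dfrac{\varepsilon}{w(\lfloor r_t/w\rfloor+1)}&\text{if }r_t+w<R,\\[2mm] c&\text{otherwise.}\end{cases}$$
After the stage, let $r_{t+1}=r_t-h_tc$.

**Claim 4.1.1.** We have $0\le r_t\le R$ for all $t\le T$, and $c\,r_T\ge\frac12(1-9\delta)G(\Delta_j)$. During the stage, $c\le\nu_t\le\sqrt{\delta/2}$ and $\nu_tr_t\le\varepsilon$, and $\nu_t$ takes at most $1/\delta+1$ values.

*Proof.* If $0\le r_t<R-w$, then
$$c<\frac\varepsilon R<\frac{\varepsilon}{r_t+w}\le\nu_t\le\frac\varepsilon w.$$
By (13), $\varepsilon/w\le\sqrt{\delta/2}$ and $h_t\varepsilon/w\le w$. So during the stage, $r_t$ increases by at most $w$ per step until it enters $[R-w,R)$, and then stays constant. The statements about $\nu_t$ follow, using $cR\le\varepsilon$ in the case $\nu_t=c$.

We show that $r_t$ reaches $R-w$ by time $T-n_j$. Suppose not, and put $\zeta_t=c(r_t+w)/\varepsilon$. Then $0<\zeta_t<y$ up to and including that time. At each step of the stage,
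$$\zeta_{t+1}-\zeta_t\ge\frac{c^2}\varepsilon\Big(\frac1{\zeta_t}-1\Big)=\frac{c^2}{\varepsilon\,U'(\zeta_t)}.$$
By convexity, $U(\zeta_{t+1})-U(\zeta_t)\ge c^2/\varepsilon$. After $H$ steps, $U(\zeta_{T-n_j})\ge Hc^2/\varepsilon=U(y)$, a contradiction.

Using $cn_j\le R/2$, we conclude that
$$r_T\ge R-\delta R-(1+\delta)cn_j\ge(1-3\delta)(R-cn_j)>0.$$
So $r_t$ remains nonnegative after the stage. By (12), $cr_T\ge(1-3\delta)\varepsilon G(\Delta_j)\ge\frac12(1-9\delta)G(\Delta_j)$. $\square$

Let $u_t\in\mathbb R^J$ be the vector of these coordinates, and let $\mathbf c=(c_0,\dots,c_{J-1})$. Then $u_{t+1}=u_t-h_tp_t$, where $p_t=0$ before the stages and
$$p_t=\sum_{i\ge j}c_ie_i-\nu_te_j\qquad\text{in stage }j.$$
Here $e_i$ are the standard basis vectors. By (12) and Claim 4.1.1, $\|\mathbf c\|<1$, and in stage $j$,
$$\|p_t\|^2\le\frac1{4n_j}+\frac{\delta_j}2<\delta_j.\tag{14}$$

**The shared coordinates.** We use a standard family of nearly orthogonal vectors (see DeVore [12]). To each polynomial of degree at most 3 over $\mathbb F_q$, associate $q^{-1/2}$ times the indicator vector of its graph in $\mathbb F_q^2$. Distinct polynomials agree in at most three points. We thus get $q^4$ nonnegative unit vectors in $\mathbb R^{q^2}$ with pairwise inner products at most $3/q$.

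The **type** of a step $t$ in stage $j$ is the triple $(j,\nu_t,t\bmod2)$. There are at most $2K(q/3+1)\le q^4$ types, so we can assign them distinct vectors from the family. For $t$ in stage $j$, let $\xi_t$ be $\sqrt{1/2-\delta_j}$ times the vector of its type. For all other $t\le T$, let $\xi_t=0$.

Suppose $t$ is in stage $j$, and $s\le T$ is not a step of the same type. Consecutive steps never share a type, so
$$\langle\xi_t-\xi_{t+1},\xi_t-\xi_s\rangle\ge\Big(\frac12-\delta_j\Big)-\frac3{2q}-\frac3{2q}\ge\frac12-2\delta_j\ge h_t\varepsilon_j.\tag{15}$$

**The instance.** Put $x_t=(u_t,\xi_t)$, and let $\mathcal S$ be the convex hull of $x_1,\dots,x_T$. Its squared diameter is at most $\sum_jR_j^2+1\le T/32+1<T$. For $t<T$ define the affine function
$$\varphi_t(u,\xi)=\langle p_t,u\rangle+\bar\varepsilon_t+\frac1{h_t}\langle\xi_t-\xi_{t+1},\xi-\xi_t\rangle,$$
where $\bar\varepsilon_t=\varepsilon_j$ in stage $j$ and $\bar\varepsilon_t=0$ before the stages. Let
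$$\varphi_T(u,\xi)=\langle\mathbf c,u\rangle,\qquad f=\max_{t\le T}\varphi_t.$$

**Claim 4.1.2.** The function $f$ is convex and 1-Lipschitz, and $x_1,\dots,x_T$ is a run on $f$. Moreover $f(x_1)=0$ and $f(x_T)=\langle\mathbf c,u_T\rangle$.

*Proof.* In stage $j$ we have $\|\xi_t-\xi_{t+1}\|^2\le1-\delta_j$, so $\|\nabla\varphi_t\|<1$ by (14). The other gradients also have norm less than 1. By construction, $x_{t+1}=x_t-h_t\nabla\varphi_t\in\mathcal S$. It remains to show that $\varphi_t(x_s)\le\varphi_s(x_s)$ for all $s,t\le T$. This gives $f(x_s)=\varphi_s(x_s)$ and $\nabla\varphi_s\in\partial f(x_s)$.

**Case 1:** $s$ and $t$ are steps of the same type. Then $p_s=p_t$, $\bar\varepsilon_s=\bar\varepsilon_t$ and $\xi_s=\xi_t$. So $\varphi_t(x_s)=\varphi_s(x_s)$.

**Case 2:** all other pairs. We show that
$$\varphi_t(x_s)\le\langle\mathbf c,u_s\rangle\le\varphi_s(x_s).$$
For $t$ in a stage, the first inequality follows from (15), since $p_t\le\mathbf c$ and $u_s\ge0$ coordinatewise. For $t$ before the stages, $\varphi_t(x_s)=-\langle\xi_{t+1},\xi_s\rangle/h_t\le0$. For $t=T$ there is equality.

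For $s$ in stage $j$, the coordinates $i<j$ of $u_s$ vanish. Hence $\varphi_s(x_s)=\langle\mathbf c,u_s\rangle+\varepsilon_j-\nu_s(u_s)_j$, and the second inequality follows from Claim 4.1.1. For all other $s$ there is equality. $\square$

**Summing over the stages.** The two claims give
$$E(K+q^2,T)\ge\frac12\sum_{j<J}(1-9\delta_j)G(\Delta_j),\tag{16}$$
which also holds trivially if $J=0$. We have $G(\Delta_j)\le y_j$ and $\sum_{j<J}y_jn_{j+1}/T\le1$. Since $1-e^{-z}\le6(1-e^{-z/6})$,
$$\sum_{j\ge0}y_jn_j^{-1/6}\le6\sum_{j\ge0}\big(n_j^{-1/6}-n_{j+1}^{-1/6}\big)\le1.\tag{17}$$
So the right side of (16) is at least $\frac12(1-27/q)\sum_{j<J}G(\Delta_j)-O(1)$.

Next, $0\le\Delta_j-\Delta\le2n_j^{-1/2}$ and $\sum_{j\le J}\Delta_j=\ln(n_{J+1}/n_0)\ge L-O(1)$. Using $G(\Delta_J)\le1$, Claim A.3 and (17),
$$\sum_{j<J}G(\Delta_j)\ge\frac{G(\Delta)}\Delta\sum_{j\le J}\Delta_j-2\sum_{j\le J}y_jn_j^{-1/2}-1\ge K\,G(L/K)-O(1).$$
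This proves (11).

**Part (a).** The statement is trivial for bounded $d$. For large $d$, Bertrand's postulate gives a prime $q\in[d^{1/3},2d^{1/3}]$. Apply (11) with $K=d-q^2$, and use $G(L/d)\le G(L/K)\le1$.

**Part (b).** Put $D=L^2/d$, and first suppose $D\ge D_0$ for a large absolute constant $D_0$. Let $Q=(d^2/L)^{1/3}$. Then
$$Q^3\ge d\ge D,\qquad Q^2=dD^{-1/3},\qquad L/Q=D^{2/3}.$$
Take a prime $q\in[Q,2Q]$ and $K=d-q^2\ge d(1-4D^{-1/3})$. By (11) and Claim A.3,
$$E(d,T)\ge\frac L4-\frac{L^2}{24K}-O(L/q+1)\ge\frac L4-\frac D{24}-O(D^{2/3}).$$

Now suppose $D<D_0$. If $L<2D_0$, the statement is trivial. Otherwise $d'=\lfloor L^2/D_0\rfloor$ satisfies $L\le d'\le d$ and $D_0\le L^2/d'\le2D_0$. The previous case gives $E(d,T)\ge E(d',T)\ge L/4-O(1)$. $\square$

**Remark.** The run above waits at the origin and later leaves it, so it uses two different subgradients at one point. One extra coordinate $z$ avoids this. Use $f(x)-\omega z$ on $\mathcal S\times[0,\omega\sum_{t<T}h_t]$, starting from $z=0$. For small $\omega>0$ this is a valid instance, all iterates are distinct, and the final error is unchanged.

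**Corollary 4.2.** *Let $T\to\infty$ and $d=d(T)$.*

*(a) $E(d,T)=(\frac14+o(1))L$ if and only if $d/L\to\infty$.*

*(b) $E(d,T)=\frac14L+O(1)$ if and only if $d=\Omega(L^2)$.*

*Moreover, there are absolute constants $k_1,k_2,C>0$ such that, for all $d$ and $T$,*
$$\frac{dL}{4d+k_2L}-C\le E(d,T)\le\frac{dL}{4d+k_1L}+C.\tag{18}$$

*Proof.* The "if" statements follow from Theorems 3.1(a) and 4.1(b). By Theorem 3.1(b) and monotonicity in $d$, there is an absolute $M\ge1$ such that, for all $d$,
$$E(d,T)\le\frac L4-\frac{L^2}{50\max\{d,\lceil ML\rceil\}}+O(1).\tag{19}$$
This gives the "only if" statements.

For (18), write
$$\Phi_k=\frac{dL}{4d+kL}=\frac L4-\frac{kL^2}{16d+4kL}.$$
Take $k_1=1/(50M)$. If $d\ge L/8$, the maximum in (19) is at most $16Md$, so $E\le\Phi_{k_1}+O(1)$. If $d<L/8$, then $\Phi_{k_1}\ge d$ and Theorem 3.2 applies.

Theorem 4.1(b) gives an absolute $C'\ge1$ with $E\ge L/4-C'L^2/d-C'$ for $d\ge L$. When $d\ge8C'L$, this is at least $\Phi_k-C'$ for every $k\ge32C'$. When $d<8C'L$, Theorem 4.1(a) gives $E\ge\frac d4G(1/(8C'))-O(1)$, while $\Phi_k\le d/k$. A large enough $k_2$ covers both cases. $\square$

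## 5 Future directions

Two constants remain undetermined. For $L\ll d\ll L^2$, the coefficient of $L^2/d$ lies between $3/128$ and $1/24$, a ratio of $16/9$. Subtracting several oscillating sequences in Claim 3.1.1 might narrow this gap. For $1\ll d\ll L$, the coefficient of $d$ lies between $1/2$ and $1$.

Both gaps belong to one question: if $d/L\to\alpha\in(0,\infty)$, does $E(d,T)/L$ converge, and to what? Our bounds show that every limit point is at least $\frac\alpha2G(1/\alpha)$, at most $\alpha$, and strictly less than $1/4$.

## A Scalar inequalities

**Claim A.1.** If $0\le z\le1/2$, then $(1-z)^{-1/2}\le1+z$.

*Proof.* We have $(1+z)^2(1-z)=1+z(1-z-z^2)\ge1$. $\square$

**Claim A.2.** On $(0,1)$, the function $U(y)=-y-\ln(1-y)$ is increasing and convex, with $U'(y)=y/(1-y)$ and
$$\frac{y^2}2\le U(y)\le\frac{y^2}{2(1-y)}.$$
If $y=1-e^{-z}$, then $G(z)=y-U(y)(1-y)/y\le y$.

*Proof.* The first statements follow from $U(y)=\sum_{k\ge2}y^k/k$. For the last, substitute $U(y)=z-y$ and $(1-y)/y=1/(e^z-1)$. $\square$

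**Claim A.3.** The function $G$ increases from 0 to 1, and $z/2-z^2/12\le G(z)\le z/2$. If $z\ge\Delta>0$, then
$$G(z)\ge z\,\frac{G(\Delta)}\Delta-(z-\Delta)(1-e^{-z}).$$

*Proof.* The first statement holds because $(e^z-1)/z$ increases from 1 to $\infty$. The partial fraction expansion of $1/(e^z-1)$ gives
$$\gamma(z):=\frac{G(z)}z=\frac12-\sum_{k\ge1}\frac{2z}{z^2+4\pi^2k^2}.$$
Hence $\gamma\le\gamma(0^+)=1/2$ and $\gamma'\ge-\sum_{k\ge1}2/(4\pi^2k^2)=-1/12$. This proves the bounds on $G$.

The quantity $z\gamma(\Delta)-G(z)$ is at most $(z-\Delta)/2$, because $G(z)\ge G(\Delta)$. It is also at most $z(z-\Delta)/12$, by the bound on $\gamma'$. Finally, $\min\{1/2,z/12\}\le1-e^{-z}$. $\square$
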